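# A short convergence proof for the ADMM-based SQP method

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Jian proposed an ADMM-based SQP method for minimizing $f(x)+g(y)$ subject to $Ax+By=b$, and proved that its iterates converge to a KKT point when $f$ and $g$ are semialgebraic. We give a shorter proof. We keep their conditions on the data and parameters: $B$ has full row rank, all gradients are Lipschitz continuous, the Bregman kernels are strongly convex, and the Hessian approximations are bounded and satisfy two matrix inequalities. Their growth conditions are weakened to coercivity of the objective on the feasible set. The proof uses a potential function of the current iterate alone, namely the augmented Lagrangian plus a squared stationarity residual. Each estimate then involves a single iteration, and the Łojasiewicz inequality is needed only for the ordinary Lagrangian at one point.

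**Keywords:** Nonconvex optimization; ADMM; SQP; Potential function; Łojasiewicz inequality

## 1 Introduction

Many models in signal processing and machine learning have two blocks of variables that interact only through linear equations. We study the problem

$$
\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}
$$

where $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$, and the $C^1$ functions $f:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\to\mathbb R$ may be nonconvex. For $w=(x,y,\lambda)$, the augmented Lagrangian is

$$
\mathcal L_\beta(w)=f(x)+g(y)+q(w),\qquad q(w):=-\langle\lambda,Ax+By-b\rangle+\frac\beta2\|Ax+By-b\|^2. \tag{2}
$$

The alternating direction method of multipliers (ADMM) [1, 2] minimizes $\mathcal L_\beta$ in $x$, then in $y$, and then updates $\lambda$. Liu and Jian [3] combined it with sequential quadratic programming (SQP): they replace $f$ and $g$ by quadratic models and add Bregman distances to both subproblems. Their main result [3, Theorem 2] gives convergence of the whole sequence for semialgebraic $f$ and $g$, under the assumptions recalled in Sect. 3.

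For classical ADMM with a smooth last block and a large penalty, $\mathcal L_\beta$ itself can serve as a descent function [4, 5]. Once that block is linearized or regularized, the usual remedy is to add the squared length of the preceding step. This is the approach of Wang, Xu and Xu [6], on which [3] builds, and variants appear in [7–9]. The proof in [3] therefore works on an enlarged space. It estimates the gradient of the enlarged potential, invokes a Kurdyka–Łojasiewicz (KL) inequality uniformized over the cluster set, and solves a recursion linking three consecutive steps. The proofs in [6, 7] have the same structure. Recently, for a different, nonsmooth model and under a subtransversality condition, Lin et al. [10] used a residual-augmented Lyapunov function and required the KL property only of the objective at one cluster point.

Our observation is that the preceding step enters the analysis of [3] only as a bound for $\nabla g(y)-B^T\lambda$, which is a function of the current point. We put this residual itself into the potential:

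$$
V(w):=\mathcal L_\beta(w)+\mu\|\nabla g(y)-B^T\lambda\|^2, \tag{3}
$$

with a constant $\mu>0$ specified below. Under the conditions of [3], $V$ decreases by a multiple of $\|w^{k+1}-w^k\|^2$ at every iteration. It also differs from the ordinary Lagrangian $\mathcal L_0$ by at most a multiple of $\|\nabla\mathcal L_0\|^2$. These facts remove the extra variable, the gradient of the potential, the uniformized KL lemma and the multistep recursion. Apart from elementary analysis, we use only the pointwise Łojasiewicz inequality, on which [3] also relies.

Several ingredients have earlier sources. Augmented Lagrangians that penalize the gradient of the Lagrangian are due to Di Pillo and Grippo [11], and Bertsekas [12] used them to globalize Newton's method. The block estimate in Lemma 3 is standard (cf. [7, Lemma 4]), and the comparison with a feasible point in Lemma 4 follows [5]. Transferring a Łojasiewicz inequality to a potential is in the spirit of [13]. The last step is Łojasiewicz's length argument, in the discrete form of Absil, Mahony and Andrews [14]. Our contribution is to show that (3) is a descent function for the method of [3] over its whole parameter range, and to derive the short proof from this.

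Section 2 recalls the tools and the method. Section 3 contains the proof, and Sect. 4 concludes.

**Notation.** Vector norms are Euclidean, matrix norms are spectral, and $\|x\|_H^2:=x^THx$. We write $w^k=(x^k,y^k,\lambda^k)$ and $\Delta w^{k+1}=w^{k+1}-w^k$, and likewise for each block. The two residuals are

$$
r(w):=Ax+By-b,\qquad s(w):=\nabla g(y)-B^T\lambda,
$$

with $r^k:=r(w^k)$ and $s^k:=s(w^k)$.

## 2 Preliminaries and the ADMM-based SQP method

If $\nabla F$ is $\ell$-Lipschitz continuous, then

$$
F(x+d)\le F(x)+\langle\nabla F(x),d\rangle+\frac\ell2\|d\|^2. \tag{4}
$$

The Bregman distance of a $C^1$ convex function $\phi$ is $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. If $\phi$ is strongly convex with modulus $\sigma_\phi$, then $\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle\ge\sigma_\phi\|x-x'\|^2$.

The KKT points of (1) are the zeros of

$$
\nabla\mathcal L_0(w)=\big(\nabla f(x)-A^T\lambda,\ s(w),\ -r(w)\big). \tag{5}
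$$

A function is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Polynomials are semialgebraic, and so are sums of semialgebraic functions.

**Lemma 1** (Łojasiewicz inequality; see [15, Theorem 3.1]). *Let $F:\mathbb R^n\to\mathbb R$ be $C^1$ and semialgebraic, and let $\nabla F(w^*)=0$. There are $\theta\in[\frac12,1)$ and $C,\rho>0$ such that*

$$
|F(w)-F(w^*)|\le C\|\nabla F(w)\|^{1/\theta}\qquad\text{whenever }\|w-w^*\|<\rho. \tag{6}
$$

The reference gives an exponent in $[0,1)$. It can be increased to $\frac12$ if necessary, because $|F-F(w^*)|\le1$ near $w^*$.

We now state the method of [3].

**Algorithm 1** (ADMM-based SQP). Fix $w^0$, $\beta>0$ and $C^1$ strongly convex functions $\phi$ and $\psi$. For $k=0,1,\dots$, choose symmetric, possibly indefinite, matrices $H_k^x$ and $H_k^y$, and set

$$
x^{k+1}=\arg\min_x\Big\{\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\|x-x^k\|^2_{H_k^x}+D_\phi(x,x^k)+q(x,y^k,\lambda^k)\Big\}, \tag{7a}
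$$

$$
y^{k+1}=\arg\min_y\Big\{\langle\nabla g(y^k),y-y^k\rangle+\tfrac12\|y-y^k\|^2_{H_k^y}+D_\psi(y,y^k)+q(x^{k+1},y,\lambda^k)\Big\}, \tag{7b}
$$

$$
\lambda^{k+1}=\lambda^k-\beta r^{k+1}. \tag{7c}
$$

Collect the Hessian and Bregman terms in the vectors

$$
u^k:=H_k^x\Delta x^{k+1}+\nabla\phi(x^{k+1})-\nabla\phi(x^k),\qquad
v^k:=H_k^y\Delta y^{k+1}+\nabla\psi(y^{k+1})-\nabla\psi(y^k).
$$

The optimality conditions of the two subproblems are then

$$
\nabla f(x^k)+u^k=-\nabla_xq(x^{k+1},y^k,\lambda^k)=A^T\lambda^k-\beta A^T(r^k+A\Delta x^{k+1}), \tag{8a}
$$

$$
\nabla g(y^k)+v^k=-\nabla_yq(x^{k+1},y^{k+1},\lambda^k)=B^T\lambda^{k+1}. \tag{8b}
$$

## 3 Convergence analysis

The first two assumptions are Assumptions 1 and 2 of [3].

**Assumption 1.**

(i) $BB^T\succeq\sigma_0I$ for some $\sigma_0>0$.

(ii) The functions $\phi$ and $\psi$ are strongly convex with moduli $\sigma_\phi,\sigma_\psi>0$.

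(iii) The gradients of $f,g,\phi,\psi$ are Lipschitz continuous with constants $\ell_f,\ell_g,\ell_\phi,\ell_\psi>0$.

**Assumption 2.** There are $h,\eta^x,\eta^y>0$ such that, for all $k$, we have $\|H_k^x\|\le h$, $\|H_k^y\|\le h$ and

$$
H_k^x+\sigma_\phi I\succeq(\ell_f+\eta^x)I,\qquad H_k^y+\sigma_\psi I\succeq(\ell_g+\mu\gamma+\eta^y)I, \tag{9}
$$

where

$$
\mu:=\frac4{\beta\sigma_0},\qquad c:=\ell_\psi+h,\qquad \gamma:=c^2+(c+\ell_g)^2.
$$

**Assumption 3.** The function $f(x)+g(y)$ has bounded sublevel sets on the feasible set $\{(x,y):Ax+By=b\}$.

*Remark 1.* Assumption 3 of [3] requires that $f$ and $g$ both be coercive, that $g-\tilde\sigma\|\nabla g\|^2$ be bounded below for some $\tilde\sigma>0$, and that $\beta$ satisfy a further lower bound. The first of these conditions already implies our Assumption 3. Hence Theorems 1 and 2 below contain Theorems 1 and 2 of [3].

By (9), both subproblems are strongly convex, so the iterates are well defined. From now on $V$ is the function (3), with $\mu$ as in Assumption 2. Since $V-\mathcal L_0=\frac\beta2\|r\|^2+\mu\|s\|^2$, formula (5) gives

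$$
0\le V(w)-\mathcal L_0(w)\le\Big(\frac\beta2+\mu\Big)\|\nabla\mathcal L_0(w)\|^2. \tag{10}
$$

In the next two proofs $k$ is fixed, and we omit the superscript $k+1$ on increments. We begin with the residuals.

**Lemma 2.** *Under Assumptions 1 and 2, there is $\kappa>0$ such that, for all $k\ge0$,*

$$
\frac2\beta\|\Delta\lambda^{k+1}\|^2+\mu\|s^{k+1}\|^2\le\mu\|s^k\|^2+\mu\gamma\|\Delta y^{k+1}\|^2, \tag{11}
$$

$$
\|\nabla\mathcal L_0(w^k)\|\le\kappa\|\Delta w^{k+1}\|. \tag{12}
$$

*Proof.* We have $\|u^k\|\le(\ell_\phi+h)\|\Delta x\|$ and $\|v^k\|\le c\|\Delta y\|$. By (8b),

$$
B^T\Delta\lambda=s^k+v^k,\qquad s^{k+1}=\nabla g(y^{k+1})-\nabla g(y^k)-v^k.
$$

Therefore

$$
\frac2\beta\|\Delta\lambda\|^2\le\frac\mu2\|B^T\Delta\lambda\|^2\le\mu\|s^k\|^2+\mu c^2\|\Delta y\|^2,\qquad
\mu\|s^{k+1}\|^2\le\mu(c+\ell_g)^2\|\Delta y\|^2.
$$

Their sum is (11). Next, (7c), (8b) and (8a) give

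$$
r^k=-\tfrac1\beta\Delta\lambda-A\Delta x-B\Delta y,\qquad s^k=B^T\Delta\lambda-v^k,
$$

$$
\nabla f(x^k)-A^T\lambda^k=-u^k-\beta A^T(r^k+A\Delta x).
$$

So each block of (5) at $w^k$ has norm at most a fixed multiple of $\|\Delta w\|$, which proves (12). $\square$

Inequality (11) is what the potential needs in order to absorb the multiplier step.

**Lemma 3.** *Under Assumptions 1 and 2, with $a:=\min\{\eta^x,\eta^y,1/\beta\}$,*

$$
V(w^{k+1})\le V(w^k)-a\|\Delta w^{k+1}\|^2\qquad\text{for all }k\ge0. \tag{13}
$$

*Proof.* Since $q$ is convex in $x$, (8a) yields

$$
q(x^{k+1},y^k,\lambda^k)-q(x^k,y^k,\lambda^k)\le-\langle\nabla f(x^k)+u^k,\Delta x\rangle.
$$

Adding (4) for $f$ shows that the $x$-step changes $\mathcal L_\beta$ by at most

$$
\frac{\ell_f}2\|\Delta x\|^2-\langle u^k,\Delta x\rangle\le\frac{\ell_f}2\|\Delta x\|^2-\|\Delta x\|^2_{H_k^x+\sigma_\phi I}\le-\eta^x\|\Delta x\|^2,
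$$

where we used the strong convexity of $\phi$ and (9). The same computation with (8b) shows that the $y$-step changes $\mathcal L_\beta$ by at most $-(\eta^y+\mu\gamma)\|\Delta y\|^2$. The multiplier step changes it by $-\langle\Delta\lambda,r^{k+1}\rangle=\|\Delta\lambda\|^2/\beta$. Thus

$$
\mathcal L_\beta(w^{k+1})\le\mathcal L_\beta(w^k)-\eta^x\|\Delta x\|^2-(\eta^y+\mu\gamma)\|\Delta y\|^2+\frac1\beta\|\Delta\lambda\|^2.
$$

Adding (11) gives (13). $\square$

Boundedness of the iterates will follow from a property of $V$ alone.

**Lemma 4.** *Under Assumptions 1–3, the sublevel sets of $V$ are bounded.*

*Proof.* By (9), $\mu\gamma\le h+\sigma_\psi\le c$. Since $\gamma\ge c\,\ell_g$, it follows that $\ell_g\le1/\mu$.

Given $w$, write $r=r(w)$ and $s=s(w)$, and put $z:=B^T(BB^T)^{-1}r$. Then $Bz=r$, so $(x,y-z)$ is feasible. Moreover, $\|r\|^2\ge\sigma_0\|z\|^2$ and $\langle\lambda,r\rangle=\langle\nabla g(y)-s,z\rangle$. Hence

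$$
\begin{aligned}
V(w)&\ge f(x)+g(y)-\langle\nabla g(y),z\rangle+\langle s,z\rangle+\frac2\mu\|z\|^2+\mu\|s\|^2\\
&\ge f(x)+g(y-z)+\frac1\mu\|z\|^2+\frac\mu2\|s\|^2.
\end{aligned}
$$

The second line uses (4) for $g$, the bound $\ell_g\le1/\mu$, and $|\langle s,z\rangle|\le\frac\mu2\|s\|^2+\frac1{2\mu}\|z\|^2$.

By Assumption 3 and continuity, the objective is bounded below on the feasible set. An upper bound on $V(w)$ therefore bounds $z$, $s$ and $(x,y-z)$. It then bounds $y$, and also $\lambda$, because $\sqrt{\sigma_0}\|\lambda\|\le\|\nabla g(y)-s\|$. $\square$

The subsequential result is now immediate.

**Theorem 1.** *Under Assumptions 1–3, the sequence $\{w^k\}$ generated by Algorithm 1 is bounded, $\sum_k\|\Delta w^{k+1}\|^2<\infty$, and every cluster point is a KKT point of (1).*

*Proof.* Lemmas 3 and 4 keep $\{w^k\}$ in a bounded set, on which the continuous function $V$ is bounded below. Summing (13) gives the second claim. Then (12) gives $\nabla\mathcal L_0(w^k)\to0$, and the last claim follows by continuity. $\square$

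We can now prove the main theorem.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $f$ and $g$ be semialgebraic. Then the sequence $\{w^k\}$ generated by Algorithm 1 converges to a KKT point of (1), and $\sum_k\|\Delta w^{k+1}\|<\infty$.*

*Proof.* Let $w^*$ be a cluster point. By Theorem 1 and (10), $\nabla\mathcal L_0(w^*)=0$ and $V(w^*)=\mathcal L_0(w^*)$. By (13) and continuity, $E_k:=V(w^k)-V(w^*)$ is nonincreasing and tends to $0$.

Apply Lemma 1 to the semialgebraic function $\mathcal L_0$ at $w^*$, shrinking $\rho$ so that $\|\nabla\mathcal L_0\|\le1$ on the ball. Suppose that $\|w^k-w^*\|<\rho$. Since $1/\theta\le2$, (6) and (10) give

$$
E_k\le\Big(C+\frac\beta2+\mu\Big)\|\nabla\mathcal L_0(w^k)\|^{1/\theta}.
$$

By (12), $E_k^\theta\le K\|\Delta w^{k+1}\|$ with $K:=\kappa(C+\frac\beta2+\mu)^\theta$. If $\Delta w^{k+1}\ne0$, then $E_k>0$ by (13), and the concavity of $t\mapsto t^{1-\theta}$ together with (13) yields

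$$
E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)\frac{E_k-E_{k+1}}{E_k^\theta}\ge\frac{(1-\theta)a}K\|\Delta w^{k+1}\|.
$$

Thus, with $M:=K/((1-\theta)a)$,

$$
\|\Delta w^{k+1}\|\le M\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big)\qquad\text{whenever }\|w^k-w^*\|<\rho, \tag{14}
$$

the case $\Delta w^{k+1}=0$ being trivial.

Put $P_k:=\|w^k-w^*\|+ME_k^{1-\theta}$. By (14) and the triangle inequality, $P_k<\rho$ implies $P_{k+1}\le P_k$. A subsequence of $\{P_k\}$ tends to $0$. Hence $\{P_k\}$ is eventually nonincreasing and tends to $0$, so $w^k\to w^*$. In particular, (14) holds for all large $k$, and summing it proves that $\sum_k\|\Delta w^{k+1}\|<\infty$. $\square$

*Remark 2.* Semialgebraicity was used only to obtain (6) for $\mathcal L_0$ at one cluster point. Under Assumptions 1–3, Theorem 2 therefore also holds when $f$ and $g$ are real analytic, since (6) is then Łojasiewicz's original inequality (see [15]).

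## 4 Conclusions

We have reproved the convergence theorem of Liu and Jian for semialgebraic $f$ and $g$, with the same rank, smoothness and parameter conditions, and with coercivity required only on the feasible set. With the potential (3), the dual residual takes over the role of the preceding step, and the analysis reduces to the one-step estimates (12) and (13).

The argument uses the full row rank of $B$ and the power form of the Łojasiewicz inequality. We have not treated general desingularizing functions or relaxed multiplier updates, and it would be interesting to see whether the same potential simplifies those cases.
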